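# Cycle Visibility Beyond the Completion Order: Sharp Constants, Signed Determinants, and a Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact acyclicity constraint is nonzero on every cyclic matrix, but it may be extremely small there. Wu et al. (2026) determined the order at which it must vanish as a cycle shrinks, leaving the coefficient to the particular formula. We ask how large that coefficient can be.

Consider degree-$D$ polynomial constraints bounded by one on $d\times d$ matrices with entries in $[-1,1]$. The *visibility* of a constraint is its least norm on matrices containing a cycle whose weights all have magnitude at least $t$. Put $u=Dt/d$. Within absolute constant factors, the $d$th root of the optimal visibility is $\min\{1,u/\sqrt d\}$ for vector residuals, $\min\{1,u^2/d\}$ for sums of squares, and $\min\{1,u/\sqrt d,u^2/\sqrt d\}$ for nonnegative scalars.

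Factorial decay is therefore unavoidable at degree $O(d)$, but the rate $1/d!$ of NOTEARS is not optimal. Up to exponential factors, the optimum is $1/\sqrt{d!}$, and adding one determinant to DAGMA reaches this rate at cubic cost. For $u\ge1$, nonnegative scalars match vector residuals despite vanishing to twice the order. Constant visibility of unit-weight cycles takes degree $\Theta(d^{3/2})$, even if exactness is dropped. The impossibility results come from a bound on the total squared response of all minimal cycle completions of a given size.

## 1 Introduction

Continuous DAG learning replaces acyclicity of a weighted graph by an equation $h(W)=0$. A solver checks this equation only to a tolerance, so the size of $h$ on cyclic matrices matters. With $A=W\circ W$, the NOTEARS and DAGMA constraints are

$$
h_{\exp}(W)=\operatorname{tr}\exp(A)-d,\qquad h_{\rm ldet}(W)=-\log\det(I-A/s) \tag{1}
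$$

(Zheng et al., 2018; Bello et al., 2022). Suppose the weights lie in $[-1,1]$, and take $s=d$ so that the logarithm is always defined. On a Hamiltonian cycle with weights $t$, both constraints have size $(\Theta(t^2/d))^d$.

Wu et al. (2026) explain the power of $t$. If $q$ absent edges are needed to complete a cycle, every smooth exact vector residual vanishes to order at least $q$, and every nonnegative scalar to order at least $2q$. They also find the best exponent in the corresponding error bound. Their results do not address the factor $d^{-d}$, which reappears in their bounded log-determinant construction. We ask whether exactness forces this factor too. Rescaling and steep transformations can inflate any coefficient, so we fix the maximum of the constraint and its degree.

A single cycle presents no obstruction. The loss arises because $(d-1)!$ Hamiltonian cycles must be detected by one bounded function. In a sum over walks with positive coefficients, their responses add up to at most one. A general polynomial can use cancellation, and we show that it is the *squared* responses that must have a small sum. Determinants achieve all the cancellation this permits.

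The answer has three parts.

- We bound the total squared response of any family of equal-sized minimal completions. For every base DAG and candidate set, this determines the best local error-bound constant of a vector residual within an absolute factor.
- On the complete candidate graph, we construct matching residuals at every degree and scale. A signed determinant can be made nonnegative at small cost, so nonnegative scalars outperform all sums of squares by a superexponential factor at low degree.
- We identify $d^{3/2}$ as the degree at which unit-weight cycles become visible at constant size. The lower bound extends to bounded polynomials that merely separate cyclic graphs from DAGs, even by an exponentially small gap.

Nazaret et al. (2024) prove that power-series trace constraints both explode and vanish. Our bounds allow arbitrary coefficients and any number of outputs. The proofs adapt tools from the polynomial method in query complexity, and Appendix C identifies the borrowed ingredients. The results concern values of the constraint, not convergence of a solver.

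## 2 Setup and Scope

Let $d\ge2$. Write $\mathcal Z$ for the real $d\times d$ matrices with zero diagonal, $\mathcal D$ for those with acyclic support, and $\mathcal B$ for those with entries in $[-1,1]$. A *cycle* $C$ is the edge set of a simple directed cycle. Its node set is $V(C)$, and $A^C=\prod_{e\in C}A_e$. The critical threshold

$$
\tau(W)=\max_C\min_{e\in C}|W_e|
$$

is the entrywise maximum-norm distance from $W$ to $\mathcal D$.

**Definition 2.1 (Visibility).** A *normalized residual* is a polynomial map $R$ from $\mathcal Z$ to a Euclidean space such that, for all $W\in\mathcal B$,

$$
\|R(W)\|\le1,\qquad R(W)=0\iff W\in\mathcal D.
$$

Its visibility at scale $t\in(0,1]$ is

$$
v_R(t)=\min\{\|R(W)\|:W\in\mathcal B,\ \tau(W)\ge t\}.
$$

Let $V_{\rm vec}(d,D,t)$ be the supremum of $v_R(t)^{1/d}$ over normalized residuals of degree at most $D$. Define $V_{\rm pos}$ by restricting to scalars that are nonnegative on $\mathcal B$, and $V_{\rm sos}$ by restricting to sums of squares of polynomials.

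Thus $\|R(W)\|<v_R(t)$ certifies that deleting the entries of magnitude below $t$ leaves a DAG. No larger tolerance does so.

The notation $\asymp$ and $\gtrsim$ hides absolute constants. Because $V$ is a $d$th root, it resolves visibility up to factors $\exp(O(d))$. Exactness and nonnegativity are required only on $\mathcal B$. Appendix A treats nonpolynomial constraints and shows why some restriction such as degree is necessary.

For comparison, let $h=\sum_kc_k\operatorname{tr}(A^k)$ with $c_k\ge0$ be bounded by one on $\mathcal B$. Different Hamiltonian cycles support different monomials, each of degree at least $2d$ in $W$. Evaluating $h$ with all off-diagonal entries equal to one gives $v_h(t)\le t^{2d}/(d-1)!$, whatever the degree.

## 3 The Visibility Law and the Completion Budget

**Theorem 3.1 (Visibility law).** *Let $D\ge2d$, $0<t\le1$, and $u=Dt/d$. Then*

$$
V_{\rm vec}\asymp\min\Big\{1,\frac u{\sqrt d}\Big\},\qquad
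V_{\rm sos}\asymp\min\Big\{1,\frac{u^2}d\Big\},\qquad
V_{\rm pos}\asymp\min\Big\{1,\frac u{\sqrt d},\frac{u^2}{\sqrt d}\Big\}. \tag{2}
$$

*In each class, one residual depending only on $d$ and $D$ attains the rate simultaneously for all $t$.*

This section proves the upper bounds. Sections 4 and 5 give the constructions. We use a classical estimate of Bernstein, proved in Appendix B.

**Lemma 3.2 (Growth of bounded polynomials).** *Let $f$ be a real polynomial of degree at most $D$ with $|f|\le1$ on $[-1,1]^m$.*

1. *If $m=1$, its coefficient of order $j\ge1$ has magnitude at most $(\mathrm eD/j)^j$.*
2. *If $z\in\mathbb C^m$ and $\|z\|_\infty\le\rho\le1/2$, then $|f(z)|\le \mathrm e^{2\rho D}$.*

Below, $\sigma$ is uniform on $\{-1,1\}^m$, and $\sigma_C$ agrees with $\sigma$ on $C$ and is zero elsewhere.

**Theorem 3.3 (Completion budget).** *Let $R$ be a polynomial map of degree at most $D$ with $\|R\|\le1$ on $[-1,1]^m$. Let $\mathcal C$ be a family of $q$-element subsets of $[m]$, where $q\ge1$. Suppose $R(x)=0$ whenever $\operatorname{supp}(x)$ is a proper subset of a member of $\mathcal C$. For $0<t\le1$ and $u=Dt/q$,*

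$$
\sum_{C\in\mathcal C}\mathbb E\|R(t\sigma_C)\|^2\le(13u)^{2q}. \tag{3}
$$

*If $R$ is scalar, then also*

$$
\sum_{C\in\mathcal C}\big(\mathbb ER(t\sigma_C)\big)^2\le(26u^2)^{2q}. \tag{4}
$$

The hypothesis allows $R$ to be nonzero on other supports with fewer than $q$ elements. This is essential, since short cycles coexist with long ones.

*Proof.* Color the coordinates with $q$ colors, and call $C$ *colorful* if it uses every color. For $J\subseteq[q]$, let $x_J$ retain the coordinates with colors in $J$ and set the others to zero. Define

$$
G(x)=\sum_{J\subseteq[q]}(-1)^{q-|J|}R(x_J).
$$

Then $\|G\|\le2^q$ on the cube. If $\operatorname{supp}(x)$ misses a color, the terms cancel in pairs and $G(x)=0$. If $x$ is supported on a colorful $C\in\mathcal C$, the hypothesis gives $G(x)=R(x)$.

The polynomial $\mathbb E\|G(\sigma\circ x)\|^2$ is even in every coordinate, so it equals $S(x\circ x)$ for a polynomial $S$ of degree at most $D$. On $[0,1]^m$ we have $0\le S\le4^q$, and $S$ vanishes on supports that miss a color.

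Put $M=\lfloor t^{-2}\rfloor\ge t^{-2}/2$. Take independent Bernoulli$(s)$ bits $\xi_{ij}$ for $i\in[m]$ and $j\in[M]$, and set $a_i(\xi)=t^2\sum_j\xi_{ij}\in[0,1]$. Then

$$
f(s)=\mathbb E\,S(a(\xi))=\sum_\xi s^{|\xi|}(1-s)^{mM-|\xi|}S(a(\xi))
$$

lies in $[0,4^q]$ for $s\in[0,1]$. It has degree at most $D$, because $S(a(\xi))$ has degree at most $D$ in the bits. Terms with $|\xi|<q$ miss a color and vanish. Hence the coefficient of $s^q$ is

$$
\sum_{|\xi|=q}S(a(\xi))\ \ge\ M^q\sum_{C\in\mathcal C\ \rm colorful}\mathbb E\|R(t\sigma_C)\|^2 .
$$

Lemma 3.2 applied to $4^{-q}f(y^2)$ bounds this coefficient by $4^q(\mathrm eD/q)^{2q}$. The sum over colorful sets is therefore at most $(8\mathrm e^2u^2)^q$. Under a uniformly random coloring, each $C$ is colorful with probability $q!/q^q\ge \mathrm e^{-q}$. Since $8\mathrm e^3<13^2$, averaging over colorings proves (3).

For $u\ge1/2$, inequality (4) follows from (3) and Jensen's inequality. Let $u<1/2$, and write

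$$
\bar R(x)=\mathbb ER(\sigma\circ x)=\sum_\alpha c_\alpha x^\alpha .
$$

Every exponent that occurs is coordinatewise even, and none has support properly contained in a member of $\mathcal C$. If $D<2q$, the left side of (4) is therefore zero. Otherwise put $\rho=q/D\le1/2$, so that $t=u\rho$. Parseval's identity on the torus of radius $\rho$ and Lemma 3.2 give

$$
\sum_\alpha c_\alpha^2\rho^{2|\alpha|}\le \mathrm e^{4q}.
$$

By Cauchy–Schwarz,

$$
\bar R(t\mathbf 1_C)^2\le\Big(\frac{u^4}{1-u^4}\Big)^q\sum_{\operatorname{supp}\alpha=C}c_\alpha^2\rho^{2|\alpha|}.
$$

The inner sums are disjoint for different $C$. The total is at most $(16\mathrm e^4u^4/15)^q\le(26u^2)^{2q}$. ∎

**Corollary 3.4 (Weakly visible Hamiltonian cycles).** *Let $R$ have degree at most $D$, satisfy $\|R\|\le1$ on $\mathcal B$, and vanish on supports properly contained in a Hamiltonian cycle. For each $t\in(0,1]$, some Hamiltonian cycle $C$ and signs $\sigma$ satisfy*

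$$
\|R(t\sigma_C)\|\le\big(26Dt/d^{3/2}\big)^d. \tag{5}
$$

*Moreover, the three upper bounds in (2) hold.*

*Proof.* There are $(d-1)!\ge(d/4)^d$ Hamiltonian cycles, so (3) with $q=d$ gives (5). Thus $V_{\rm pos}\le V_{\rm vec}\le26u/\sqrt d$.

For a nonnegative scalar, $\mathbb ER(t\sigma_C)\ge v_R(t)$, and (4) gives $V_{\rm pos}\le52u^2/\sqrt d$.

A sum of squares of degree at most $D$ equals $\|H\|^2$ with $\deg H\le D/2$, so $V_{\rm sos}\le(13u/\sqrt d)^2$. Normalization bounds all three quantities by one. ∎

## 4 Vector and Sum-of-Squares Representations

Additional degree can amplify a small weight or damp a dense row. One family of polynomials does both. With $T_j$ the Chebyshev polynomials, put

$$
\phi_k(w)=\frac1k\sum_{j=1}^kT_{2j-1}(w)^2 .
$$

This even sum of squares has degree $4k-2$. It is the success probability of the randomized Grover search of Boyer et al. (1998). Appendix B verifies the following estimates.

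**Lemma 4.1 (Amplification).** *For $|w|\le1$,*

$$
\tfrac14\min\{1,k^2w^2\}\le\phi_k(w)\le\min\{1,2k^2w^2\}.
$$

Amplification alone settles the local question for every completion complex. Fix a base DAG and a set $F$ of $m$ absent edges. A *minimal completion* is an inclusion-minimal subset of $F$ whose addition creates a cycle. Assume their family $\mathcal C_{\min}$ is nonempty, and let $r$ be their largest size. Let $\mathcal D_F\subset\mathbb R^m$ consist of the vectors whose support contains no minimal completion. Wu et al. (2026, Theorem A.5) show that $1/r$ is the best error-bound exponent for a vector residual.

**Proposition 4.2 (Optimal local constant).** *Let $N$ be the number of minimal completions of size $r$, and let $D\ge r$. Consider polynomial maps $R$ of degree at most $D$ that, on $[-1,1]^m$, have norm at most one and vanish exactly on $\mathcal D_F$. Then*

$$
\frac{rN^{1/(2r)}}{13D}\ \le\ \inf_R\ \limsup_{x\to0,\ x\notin\mathcal D_F}\frac{\operatorname{dist}_\infty(x,\mathcal D_F)}{\|R(x)\|^{1/r}}\ \le\ \frac{9rN^{1/(2r)}}D .
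$$

*Proof.* The distance equals $\max_{C\in\mathcal C_{\min}}\min_{e\in C}|x_e|$. For every $t$, inequality (3) supplies a point $t\sigma_C$ at distance $t$ with $\|R\|\le(13Dt/r)^r/\sqrt N$. This is the lower bound.

For the upper bound, take the largest integer $k$ with $r(2k-1)\le D$, so that $k\ge D/(3r)$. Choose $R$ with

$$
\|R(x)\|^2=\frac1{2N}\sum_{|C|=r}\prod_{e\in C}\phi_k(x_e)+\frac1{2|\mathcal C_{\min}|}\sum_{|C|<r}\prod_{e\in C}x_e^2,
$$

where $C$ ranges over $\mathcal C_{\min}$. This map meets the requirements. Let $x$ have distance $t\le1/k$. If the distance is attained by a completion of size $r$, then $\|R(x)\|^2\ge(kt/2)^{2r}/(2N)$. Otherwise $\|R(x)\|^2\ge t^{2r-2}/(2|\mathcal C_{\min}|)$, which is larger for small $t$. The limit superior is thus at most $2(2N)^{1/(2r)}/k$. ∎

At finite scales we also need row damping. Return to the complete candidate graph and fix an integer $1\le\ell\le\sqrt d$. Define

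$$
\beta=\ell^2/d,\qquad g(s)=\phi_\ell\big(\sqrt{s/d}\big)/s .
$$

Each $T_{2j-1}$ is odd, so $g$ is a sum of squares of polynomials in $s$, and it has degree $2\ell-2$. Lemma 4.1 gives

$$
sg(s)\le1\ \text{ and }\ g(s)\le2\beta\ \text{ on }[0,d],\qquad g\ge\beta/8\ \text{ on }[0,2],\qquad g(1)\ge\beta/4. \tag{6}
$$

Let $A\in\mathcal Z$ have entries in $[0,1]$. For $U\subseteq[d]$, define the $U\times U$ matrix

$$
B^U_{ij}=A_{ij}\,g\Big(\sum_{j'\in U}A_{ij'}\Big).
$$

Its entries are at most $2\beta$ and its row sums are at most one. Set

$$
P_\ell(A)=\sum_C\ \prod_{e\in C}B^{V(C)}_e .
$$

This polynomial has degree at most $d(2\ell-1)$ and vanishes on acyclic supports.

**Lemma 4.3 (Some cycle survives damping).** *For every such $A$,*

$$
(\beta/8)^d\max_CA^C\le P_\ell(A)\le2^d .
$$

*Proof.* The cycles with node set $U$ contribute at most the product of the row sums of $B^U$. Summing over $U$ gives the upper bound.

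For the lower bound, assume the support of $A$ is cyclic, and let $C_*$ maximize $2^{-|C|}A^C$. Suppose $j$ lies $n$ steps after $i$ on $C_*$, where $1\le n<|C_*|$. Replacing those steps by the edge $(i,j)$ gives a cycle, so maximality implies $A_{ij}\le2^{1-n}$. All row sums of $A$ within $V(C_*)$ are therefore at most two. By (6),

$$
P_\ell(A)\ge(\beta/4)^{|C_*|}\,2^{-|C_*|}A^{C_*}\ge(\beta/4)^d\,2^{-d}\max_CA^C .\qquad∎
$$

*Proof of the lower bounds for $V_{\rm sos}$ and $V_{\rm vec}$.* Write $\phi_k[W]$ for the entrywise image of $W$. The polynomial $h=2^{-d}P_\ell(\phi_k[W])$ is a normalized sum of squares of degree at most $2d(2k-1)(2\ell-1)$. Lemmas 4.1 and 4.3 give

$$
v_h(t)^{1/d}\gtrsim\frac{\ell^2}d\min\{1,kt\}^2. \tag{7}
$$

Call $\ell\le\sqrt d$ *admissible* if $2d(2\ell-1)\le D$. Pair it with the largest $k$ satisfying $2d(2k-1)(2\ell-1)\le D$. Maximality gives $kt\ge u/(12\ell)$. The choice $\ell=\max\{1,\lfloor\min(u/4,\sqrt d)\rfloor\}$ is admissible and satisfies

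$$
\ell\ge\tfrac18\min\{\sqrt d,\max(1,u)\},\qquad \min\{1,kt\}\ge\tfrac1{12}\min\{1,u\}. \tag{8}
$$

Substitution in (7) yields the rate $\min\{1,u^2/d\}$.

To remove the dependence on $t$, average the residuals over all admissible $\ell$. There are at most $\sqrt d$ of them, so the $d$th root loses a factor of at most two.

Finally, apply this construction with degree bound $2D$ and write the result as $\|H\|^2$. The map $H$ attains the vector rate. ∎

## 5 Nonnegative Scalars from Signed Determinants

By (2), a scalar can improve on Section 4 only if it is not a sum of squares. We use the signed sum

$$
Q_\ell(A)=\sum_{\varnothing\ne U\subseteq[d]}(-1)^{|U|-1}\beta^{-|U|/2}\det B^U .
$$

It also has degree at most $d(2\ell-1)$ and vanishes on acyclic supports. Each row of $B^U$ has squared Euclidean norm at most $2\beta$, so Hadamard's inequality gives

$$
\beta^{-|U|/2}|\det B^U|\le2^{|U|/2},\qquad |Q_\ell(A)|\le3^d. \tag{9}
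$$

An isolated unit-weight cycle contributes about $\sqrt\beta$ per edge to $Q_\ell$, compared with $\beta$ per edge to $P_\ell$. The difficulty is that $Q_\ell$ can be negative. A negative term needs two node-disjoint cycles, one of which has length at most $d/2$. We show that such a cycle makes $P_\ell$ large enough to compensate.

A *cycle cover* is a collection of node-disjoint cycles containing every node. The next lemma is proved in Appendix B.

**Lemma 5.1 (Cycle covers and girth).** *Let $2\le\gamma\le n$. A digraph on $n$ nodes with no cycle shorter than $\gamma$ has at most $(5n/\gamma)^{2n}$ cycle covers.*

**Proposition 5.2 (Short cycles restore positivity).** *Let $p_\ell=P_\ell+600^{-d}Q_\ell$. Every cyclic $0/1$ matrix $X\in\mathcal Z$ satisfies*

$$
(\sqrt\beta/2400)^d\le p_\ell(X)\le3^d .
$$

*Proof.* The upper bound follows from Lemma 4.3 and (9). Let $C$ be a shortest cycle of $X$, of length $\gamma$. It has no chord, so $B^{V(C)}$ is $g(1)$ times a cyclic permutation matrix.

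If $|U|<2\gamma$, every cycle cover of the graph induced on $U$ is a single cycle and has sign $(-1)^{|U|-1}$. The corresponding term of $Q_\ell(X)$ is then nonnegative.

Suppose first that $\gamma>d/2$. All terms are nonnegative, and the term $U=V(C)$ gives

$$
Q_\ell(X)\ge\big(g(1)/\sqrt\beta\big)^\gamma\ge(\sqrt\beta/4)^d .
$$

Since $P_\ell(X)\ge0$, the claim follows.

Now suppose that $\gamma\le d/2$. The cycle $C$ gives

$$
P_\ell(X)\ge(\beta/4)^\gamma\ge2^{-d}\beta^\gamma .
$$

Consider a negative term of $Q_\ell(X)$ with magnitude $y$. Put $n=|U|$ and $x=n/\gamma\ge2$. Inequality (9) gives the first bound below. Expanding the determinant and applying Lemma 5.1 gives the second:

$$
y\le2^n,\qquad y\le\beta^{-n/2}(2\beta)^n(5x)^{2n}=2^n\beta^{n/2}(5x)^{2n}.
$$

Take their geometric mean with weights $1-2/x$ and $2/x$. The function $(5x)^{4/x}$ decreases for $x\ge2$ and equals $100$ at $x=2$. Hence

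$$
y\le2^n\beta^{\gamma}(5x)^{4n/x}\le200^n\beta^\gamma .
$$

Summing over $U$ gives $Q_\ell(X)\ge-201^d\beta^\gamma$. Therefore

$$
p_\ell(X)\ge2^{-d}\beta^\gamma(1-0.67^d)\ge2^{-d-1}\beta^{d/2},
$$

which exceeds the claimed bound. ∎

*Proof of the lower bound for $V_{\rm pos}$.* Let $\tilde p_\ell$ be the multilinear polynomial that agrees with $p_\ell$ on $0/1$ matrices. Its degree is no larger. For entries in $[0,1]$,

$$
\tilde p_\ell(A)=\mathbb E\,p_\ell(X),
$$

where the $X_e$ are independent Bernoulli$(A_e)$ variables. A cycle $C$ is present in $X$ with probability $A^C$. Thus $\tilde p_\ell$ vanishes on acyclic supports, and

$$
(\sqrt\beta/2400)^d\max_CA^C\le\tilde p_\ell(A)\le3^d. \tag{10}
$$

It follows that $h=3^{-d}\tilde p_\ell(\phi_k[W])$ is a normalized nonnegative residual of degree at most $2d(2k-1)(2\ell-1)$, with

$$
v_h(t)^{1/d}\gtrsim\frac\ell{\sqrt d}\min\{1,kt\}^2 .
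$$

The choice (8) gives $u^2/\sqrt d$ for $u\le1$ and $\min\{1,u/\sqrt d\}$ for $u\ge1$. Averaging over admissible $\ell$ again removes the dependence on $t$. This completes the proof of Theorem 3.1. ∎

At the lowest degree, the construction leads to a closed formula.

**Corollary 5.3 (A two-determinant constraint).** *With $A=W\circ W$, define*

$$
h_\star(W)=-\log\det\Big(I-\frac Ad\Big)+600^{-d}\Big[1-\det\Big(I-\frac A{\sqrt d}\Big)\Big].
$$

*This function vanishes on $\mathcal D\cap\mathcal B$, can be evaluated with $O(d^3)$ arithmetic operations and one logarithm, and satisfies*

$$
\Big(\frac{\tau(W)^2}{2400\sqrt d}\Big)^d\le h_\star(W)\le1+\log d\qquad(W\in\mathcal B).
$$

*Proof.* For $\ell=1$ we have $g\equiv\beta=1/d$. Hence

$$
P_1(A)=\sum_Cd^{-|C|}A^C,\qquad Q_1(A)=1-\det(I-A/\sqrt d).
$$

Both are multilinear, so (10) applies to $p_1$ itself. The series

$$
-\log\det(I-A/d)=\sum_{j\ge1}\frac{\operatorname{tr}(A^j)}{jd^j}
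$$

is at least $P_1(A)$, which gives the lower bound. The series is largest when all off-diagonal entries equal one, where its value is $\log d-(d-1)\log(1+1/d)$. Together with (9), this gives the upper bound. ∎

**Corollary 5.4 (Optimal error-bound constants on the box).** *Let $2d\le D\le d^{3/2}$. Among normalized residuals $h$ of degree at most $D$, the best constant in*

$$
\operatorname{dist}_\infty(W,\mathcal D)\le\kappa\,h(W)^{1/(2d)}\qquad(W\in\mathcal B)
$$

*is $\Theta(d^{3/2}/D)$ for sums of squares and $\Theta(d^{3/4}/\sqrt D)$ for nonnegative scalars.*

*Proof.* For a given $h$, the best constant is $\sup_t t/v_h(t)^{1/(2d)}$. Apply Theorem 3.1, including its simultaneous attainment. In the nonnegative class, the supremum has order $\max\{d^{3/4}/\sqrt D,\ d^{5/4}/D\}$. The first term dominates because $D\ge d$. ∎

**Consequences for constraint design.** At degree $2d$, cancellation improves the error-bound constant from order $d^{1/2}$ to order $d^{1/4}$. Retuning positive walk coefficients cannot do this, and neither can squaring a vector residual. Nonnegativity itself costs more than a constant in the $d$th root only at scales $t\ll d/D$.

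## 6 From Factorial Decay to a Degree Threshold

At $D\asymp d^{3/2}/t$, Theorem 3.1 guarantees visibility $\exp(-O(d))$. For unit weights, the same order of degree gives constant visibility. We use two published facts.

- If a deterministic algorithm computes a function of input bits with at most $T$ queries, at most $K$ of which return one, then a bounded-error quantum algorithm computes it with $O(\sqrt{TK})$ queries (Lin and Lin, 2016, arXiv Theorems 8–9, with every guess equal to zero).
- The acceptance probability of a $T$-query quantum algorithm is a multilinear polynomial of degree at most $2T$ (Beals et al., 2001).

**Theorem 6.1 (Constant visibility).** *The least degree of a normalized nonnegative residual with $v_h(1)\ge1/2$ is $\Theta(d^{3/2})$. For $v_h(t)\ge1/2$ with $t<1$, it is $\Omega(d^{3/2}/t)$ and $O(d^{3/2}\sqrt{\log d}/t)$.*

*Proof.* The lower bounds follow from (5).

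For the upper bounds, put $M=1$ if $t=1$ and $M=\lceil t^{-2}\log(4d)\rceil$ otherwise. Give each edge $M$ bits, and declare it present when at least one is set. Run depth-first search, reading each bit at most once and ignoring edges into finished nodes. A set bit either discovers a new node or closes a cycle with the current stack. In the latter case, stop and output the cycle with its witnessing bits.

This algorithm makes at most $d^2M$ queries, and at most $d$ return one. Run its quantum version with error at most $1/3$, query the claimed witnesses, and accept only if they establish a cycle. The acceptance polynomial has degree $O(d^{3/2}\sqrt M)$. It is zero on acyclic graphs and at least $2/3$ on cyclic ones.

Substitute $W_e^2$ for every bit of edge $e$. By multilinearity, this averages over independent Bernoulli bits, so the result is a normalized nonnegative residual. If $\tau(W)\ge t$, the random graph is cyclic with probability at least $1-d(1-t^2)^M\ge3/4$. The residual is then at least $1/2$. ∎

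Allowing nonzero values on DAGs does not lower the threshold.

**Theorem 6.2 (Separation without exactness).** *Let $d\ge4$ and $n=\lfloor d/2\rfloor$. Let $p$ have degree at most $D$, with $|p|\le1$ on the $0/1$ matrices in $\mathcal Z$. Suppose $p(X)-p(X')\ge2\delta>0$ whenever $X$ is a cyclic and $X'$ an acyclic such matrix. Then*

$$
\delta\le\big(52D/n^{3/2}\big)^n .
$$

*In particular, $\delta\ge\exp(-O(d))$ requires $D=\Omega(d^{3/2})$.*

*Proof.* Use the nodes $[n]\times\mathbb Z_2$, leaving any remaining node isolated. Let $Y$ be an $n\times n$ zero-diagonal $0/1$ matrix, and let $z\in\mathbb Z_2^n$. Include the edges $(i,a)\to(j,a+z_i)$ whenever $Y_{ij}=1$, and then delete all edges leaving $(1,0)$. Call the resulting adjacency matrix $L(Y,z)$. For fixed $z$, each of its entries is zero or an entry of $Y$.

Let $G$ be the multilinear polynomial with Boolean values

$$
G(Y)=\mathbb E_z(-1)^{|z|}p(L(Y,z)),
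$$

where $z$ is uniform. It has degree at most $D$ and is bounded by one on entries in $[0,1]$. If row $i$ of $Y$ is zero, then $L(Y,z)$ does not depend on $z_i$, so $G(Y)=0$. Multilinearity extends this identity to real $Y$.

Now let $Y$ be a Hamiltonian cycle. Before the deletion, the constructed graph consists of two $n$-cycles if $|z|$ is even and one $2n$-cycle if $|z|$ is odd. Hence $L(Y,z)$ is cyclic exactly when $|z|$ is even, and $G(Y)\ge\delta$.

Apply (5) to $G(w\circ w)$, with dimension $n$, degree $2D$, and $t=1$. ∎

The two proofs also show that the approximate degree of directed acyclicity, in the adjacency-matrix model, is $\Theta(d^{3/2})$.

## 7 Implications

The sizes of the minimal completions fix the exponent of an error bound. For bounded vector residuals of a given degree, the number of largest completions fixes its local constant. On the complete candidate graph this number is factorial. Up to exponential factors, positive walk sums lose the whole factorial, whereas the best constraints of degree $O(d)$ lose its square root.

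Screening reduces the loss. On a candidate graph with maximum out-degree $\Delta\ge2$, the same constructions work with $\Delta$ in place of $d$ in $g$, $\beta$, and the range of $\ell$. The denominators $d$ and $\sqrt d$ in (2) then become $\Delta$ and $\sqrt\Delta$. By Theorem 3.3, these rates are optimal whenever the candidate graph has at least $(c\Delta)^d$ Hamiltonian cycles for a fixed $c>0$.

The absolute constants are large, so the proved advantage of $h_\star$ is asymptotic, and we make no empirical claim for it. The constructions with $\ell>1$ have exponentially many terms, and efficient versions remain open. We also do not know whether the factor $\sqrt{\log d}$ in Theorem 6.1 is needed.

---

**Appendix guide.** Appendix A extends the bounds beyond polynomials. Appendix B proves the three deferred lemmas. Appendix C compares the results with earlier work.

## A Consequences for Nonpolynomial Constraints

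For a smooth constraint, the coefficient of a cycle can be measured against the size of the Taylor form that contains it. This gives a sharp law at every cycle length.

**Theorem A.1 (Optimal Taylor coefficients).** *Let $2\le q\le d$, and let $h$ be $C^{2q}$, nonnegative, and exact near the origin. Let $J$ be its homogeneous Taylor form of degree $2q$. For a $q$-cycle $C$, let $c_C$ be the coefficient of $\prod_{e\in C}W_e^2$ in $J$. Then*

$$
\min_{|C|=q}c_C\le\Big(\frac{104\sqrt q}d\Big)^q\max_{\mathcal B}|J| .
$$

*For $h=1-\det(I-W\circ W)$, the reverse inequality holds for every $q$ with $1/\mathrm e$ in place of $104$.*

*Proof.* We may assume $c=\min_Cc_C>0$ and $\max_{\mathcal B}|J|=1$. Since $h$ vanishes on acyclic coordinate subspaces, every monomial of $J$ has cyclic support. Let $\bar J$ be the average of $J$ over entrywise sign changes.

Choose $q$ disjoint blocks of $n=\lfloor d/q\rfloor\ge d/(2q)$ nodes. Given a zero-diagonal $q\times q$ matrix $w$, assign weight $w_{ab}$ to every edge from block $a$ to block $b$, and zero to all other edges. Let $R(w)$ be the value of $\bar J$ at this matrix. Then $R$ has degree at most $2q$, is bounded by one on the box, and vanishes on acyclic supports.

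Let $w$ be a Hamiltonian cycle with weights $\pm1$. A monomial of $\bar J$ involves at most $q$ edges. The monomials that survive are therefore the squares of the $n^q$ cycles that meet each block once, and $R(w)\ge n^qc$. Inequality (5) gives $n^qc\le(52/\sqrt q)^q$, proving the upper bound.

The stated example equals $1-\exp(-h_{\rm ldet})$ with $s=1$, so it is nonnegative and exact near the origin. Its form $J$ is $(-1)^{q-1}$ times the sum of the principal $q\times q$ minors of $W\circ W$. Thus $c_C=1$, and Hadamard's inequality gives

$$
\max_{\mathcal B}|J|\le\binom dq q^{q/2}\le(\mathrm ed/\sqrt q)^q.\qquad∎
$$

At finite scales, growth in the complex domain can replace degree.

**Corollary A.2 (Holomorphic constraints).** *Let $h$ be holomorphic near the closed polydisc of radius two, with $|h|\le2^\Lambda$ there. Suppose that on $\mathcal B$ it is real, exact, and bounded by one in magnitude. If $v_h(t)\ge2^{-ad}$ for some $a\ge0$, then*

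$$
\Lambda+ad+2\ge\frac{2^{-a}d^{3/2}}{52\,t}.
$$

*Proof.* Truncate the Taylor series at total degree $D=\lceil\Lambda+ad\rceil+1$. By Cauchy's estimate, the error on $\mathcal B$ is at most $2^{\Lambda-D}\le2^{-ad}/2$. Half the truncation is bounded by one and vanishes on DAGs. Its magnitude is at least $2^{-ad}/4$ whenever $\tau(W)\ge t$. Apply (5). ∎

**Remark A.3 (A growth restriction is necessary).** Replace $g(s)$ by $1/(1+s)$ in the definition of $P_\ell$, and call the result $P$. The proof of Lemma 4.3 shows that $2^{-d}P(W\circ W)$ is exact, is bounded by one on $\mathcal B$, and has visibility at least $(t^2/6)^d$. Real smoothness alone therefore does not force factorial decay. Corollary A.2 does not apply, because the denominators vanish at complex points of the polydisc.

## B Proofs of the Auxiliary Lemmas

**Proof of Lemma 3.2.** First let $m=1$. The polynomial $\zeta^Df((\zeta+\zeta^{-1})/2)$ is bounded by one on the unit circle, hence on the unit disc. Any $z\in\mathbb C$ can be written as $(\zeta+\zeta^{-1})/2$ with $|\zeta|=\mathrm e^{-y}$ and $y\ge0$. Then $|z|\ge\sinh y\ge y$, so

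$$
|f(z)|\le \mathrm e^{Dy}\le \mathrm e^{D|z|}.
$$

Cauchy's estimate on the circle of radius $j/D$ proves part 1.

For part 2, write $z=x+iy$ with $x,y\in\mathbb R^m$. The polynomial $\lambda\mapsto f(x+\lambda y/(2\rho))$ is bounded by one on $[-1,1]$. Apply the preceding estimate at $\lambda=2\rho i$. ∎

**Proof of Lemma 4.1.** Write $|w|=\sin\theta$ with $0\le\theta\le\pi/2$. Then

$$
\phi_k(w)=\frac1k\sum_{j=1}^k\sin^2((2j-1)\theta)=\frac12-\frac{\sin(4k\theta)}{4k\sin(2\theta)},
$$

with the endpoints understood by continuity. The mean of $(2j-1)^2$ is $(4k^2-1)/3$, which lies in $[k^2,2k^2]$. The upper bound follows from $|\sin n\theta|\le\min\{1,n\sin\theta\}$.

For the lower bound there are three ranges.

- If $\theta\le\pi/(4k)$, the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives $\phi_k(w)\ge4k^2\theta^2/\pi^2\ge k^2w^2/4$.
- If $\theta\ge\pi/2-\pi/(4k)$, then $\sin(4k\theta)\le0$, so $\phi_k(w)\ge1/2$.
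- Between these ranges, $\sin(2\theta)\ge\sin(\pi/(2k))\ge1/k$, so $\phi_k(w)\ge1/4$. ∎

**Proof of Lemma 5.1.** We first find a set $T$ of at most $(5n/\gamma)^2$ nodes that meets every cycle. If $\gamma=2$, take all nodes. Otherwise put $j=\lfloor\gamma/3\rfloor\ge\gamma/5$.

Maintain a partition of the undeleted nodes into parts of size at least $j$, such that every surviving cycle lies within one part. Start with a single part. If a part contains a cycle, choose a node $v$ on it. Let $L_i$ be the set of nodes at directed distance $i$ from $v$ within that part. The predecessor of $v$ on the cycle is at distance at least $\gamma-1$, so $L_0,\dots,L_{3j-1}$ are nonempty.

Some $i\in[j,2j-1]$ has $|L_i|\le n/j$. Delete $L_i$, and split the remainder of the part into $L_0\cup\dots\cup L_{i-1}$ and its complement. Both pieces have at least $j$ nodes, and no edge goes from the first to the second. The invariant is preserved. There can be fewer than $n/j$ splits, so the process ends with an acyclic graph after at most $(n/j)^2$ deletions. Let $T$ be the deleted set.

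Put $f=|T|$. If $f=0$, there is no cycle cover. Otherwise, remove from a cycle cover all edges entering $T$. What remains is $f$ paths, each starting in $T$ and continuing in the acyclic graph outside $T$. Such a path is determined by its node set. There are at most $f^{n-f}$ ways to assign the other nodes to paths, and at most $f!\le f^f$ ways to restore the removed edges. The number of covers is therefore at most $f^n\le(5n/\gamma)^{2n}$. ∎

## C Relation to Prior Work

| Work | Result or idea there | Relation to this paper |
|---|---|---|
| Wu et al. (2026) | Minimal completions, the orders $q$ and $2q$, and sharp error-bound exponents. | We use their framework and determine the constants that accompany those exponents. |
| Nazaret et al. (2024) | Explosion and vanishing of power-series trace constraints. | Theorem 3.1 covers all polynomial residuals and has matching constructions. |
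| Zhang et al. (2025); Azizpour et al. (2026) | Design and tuning of positive trace coefficients. | After normalization, these families have visibility at most $t^{2d}/(d-1)!$. Corollary 5.3 exceeds this by $d^{d/2}\exp(-O(d))$. |
| Feng and Yan (2026) | Normalized logarithmic path scores that counter attenuation on long cycles. | These scores are not polynomials and lie outside Theorem 3.1. |
| Nisan and Szegedy (1994); Aaronson (2005); Klauck et al. (2007) | Symmetrization, and bounds for polynomials vanishing on all inputs of small weight. | This is the model for (3). Color-coding (Alon et al., 1995), inclusion–exclusion, and squaring let us assume vanishing only below the chosen completions. |
| Boyer et al. (1998) | The averaged Grover success probability $\phi_k$. | We use it for both edge amplification and row damping. |
| Seymour (1995) | Feedback-set bounds, stronger than the one inside Lemma 5.1. | We need only a weak version, to control the negative terms of a determinant. |
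| Dürr et al. (2006); Childs and Kothari (2012) | Quantum lower bounds of order $d^{3/2}$ for connectivity and forests. The former also encodes parity in two parallel paths. | Theorem 6.2 uses that encoding and applies to all bounded polynomials, not only acceptance probabilities. |
| Lin and Lin (2016); Beigi and Taghavi (2020) | Quantum speedups of decision trees, including graph search. | The upper bound in Theorem 6.1 is an application of this method. |
| Aaronson et al. (2021); Beniamini (2022) | Constant-error degree bounds through spectral sensitivity, including order $d^{3/2}$ for matchings. | Theorem 6.2 uses a different argument and permits exponentially small gaps. |
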